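# Weakly continuous strongly monotone gradient maps between infinite-dimensional uniformly convex bodies are unique

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Split variational inequalities with a nonlinear transformation are studied under the hypothesis that the transformation is weakly continuous, strongly monotone and onto. We ask how many gradient maps have these properties. We prove that between two uniformly convex bodies of an infinite-dimensional Hilbert space there is at most one. Its inverse depends continuously on the target body when the geometric and monotonicity constants are fixed. In particular, the only such map of a uniformly convex body onto itself is the identity. Examples show that the map between two different bodies may be nonaffine and may fail to exist.

2020 *Mathematics Subject Classification.* 47H05, 47J20, 46B20, 49Q22.

*Key words and phrases.* Split variational inequality, weak continuity, gradient map, uniformly convex body, uniqueness.

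## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Given a closed convex set $C\subset H$ and operators $\varphi,\psi:C\to H$ and $\phi:C\to C$, Yin, Hussain and Asiri [19] study the problem of finding $x^\dagger\in C$ such that

$$\langle\varphi(x^\dagger),\phi(x)-\phi(x^\dagger)\rangle\ge0\quad\text{and}\quad\langle\psi(x),x-\phi(x^\dagger)\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

The first inequality is the generalized variational inequality of Noor [11]. The transformation $\phi$ takes the place of the linear operator in the split problem of Censor, Gibali and Reich [7]; see also [18]. A principal feature of [19] is that $\phi$ may be nonlinear.

Let $C,Q\subset H$ be closed and convex, and let $\tau>0$. We call $\phi:C\to Q$ *$\tau$-admissible*, or simply *admissible*, if

(A1) $\phi$ is sequentially weakly continuous;

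(A2) $\langle\phi(x)-\phi(x'),x-x'\rangle\ge\tau\|x-x'\|^2$ for all $x,x'\in C$;

(A3) $\phi(C)=Q$;

(A4) $\phi$ is a gradient map, that is, there is a potential $h:C\to\mathbb R$ with

$$h(x')\ge h(x)+\langle\phi(x),x'-x\rangle,\quad\forall x,x'\in C.\tag{1.2}$$

The standing hypotheses of [19] give (A1)–(A3) with $Q=C$. Condition (A4) is equivalent to cyclic monotonicity [14] and singles out the transformations that come from convex minimization. Nonlinear maps with all of these properties except (A1) are easy to find.

**Example 1.1.** On $B(0,1)$ put $\phi(x)=\frac12(1+\|x\|)x$, the gradient of $\frac14\|x\|^2+\frac16\|x\|^3$. This map satisfies (A2)–(A4) with $C=Q=B(0,1)$ and $\tau=\frac12$. It is admissible if $\dim H<\infty$. If $\{e_n\}$ is an infinite orthonormal sequence, (A1) fails along $\frac12(e_1+e_n)$.

In finite dimensions admissible maps are abundant. By the results of Brenier [2], Caffarelli [5] and Urbas [16], every pair of smooth positive densities of equal mass on two smooth, positively curved convex bodies produces one. Uniqueness there comes from prescribing the densities, that is, from a Monge–Ampère equation. Uniqueness of optimal transport in infinite dimensions likewise refers to prescribed measures [9].

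Other uniqueness results recover a convex function that is bounded below, up to a constant, from the norm of its gradient [1, 12]; see [8] for unbounded functions. They require that norm at every point. Finally, a nonexpansive bijection of the unit ball of a strictly convex space is an isometry [6]. This applies to $\phi^{-1}$ when $C=Q=B(0,1)$ and $\tau=1$, but not when $\tau<1$.

The purpose of this paper is to show that, in infinite dimensions, no equation and no pointwise data are needed. By a *uniformly convex body* we mean a bounded closed convex set $K$ with nonempty interior for which there is a nondecreasing function $\delta:(0,\infty)\to(0,\infty)$ such that

$$x,x'\in K,\ \|x-x'\|\ge\varepsilon\ \Longrightarrow\ B\big(\tfrac12(x+x'),\delta(\varepsilon)\big)\subset K.\tag{1.3}$$

No smoothness or symmetry is assumed. We prove that *if $\dim H=\infty$ and $C,Q$ are uniformly convex bodies, then there is at most one admissible map from $C$ onto $Q$*, and that this uniqueness is stable under perturbations of $Q$ (Theorem 3.2). Hence, on such a body, a gradient transformation satisfying the hypotheses of [19] is the identity.

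The proof attaches to each body a function that counts how many successive copies of a small weakly null sequence fit at a point. Every admissible map preserves this function, which yields an equation of eikonal type for the potential.

Several classical ideas are used. The counting relies on the iterated limits of spreading models [4] and is related to the Szlenk index [15]. Lemma 2.2 is a splitting property of Brezis–Lieb type [3], proved by the classical argument that weakly continuous, uniformly differentiable functionals have completely continuous gradients [17]. The final comparison combines Ishii's strict subsolution device [10] with the iteration of d.c. programming [13].

## 2. PRELIMINARIES

From now on $\dim H=\infty$. Let $\mathcal K=\mathcal K(\delta,r,R)$ be the class of closed convex sets that satisfy (1.3), contain a ball of radius $r>0$ and lie in $B(0,R)$. Any finitely many uniformly convex bodies belong to a common class $\mathcal K$. We write $d_H$ for the Hausdorff distance.

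For $K\in\mathcal K$ define the signed distance

$$\sigma_K(z)=\sup_{\|\xi\|=1}\Big(\langle\xi,z\rangle-\sup_{x\in K}\langle\xi,x\rangle\Big),\quad z\in H.$$

It equals $\operatorname{dist}(z,K)$ outside $K$ and $-\operatorname{dist}(z,\partial K)$ in $K$. It is convex, $1$-Lipschitz and weakly lower semicontinuous, and $|\sigma_K-\sigma_{K'}|\le d_H(K,K')$.

**Lemma 2.1.** *Let $C,Q\in\mathcal K$ and let $\phi:C\to Q$ be $\tau$-admissible with potential $h$. Put $T=\phi^{-1}$, $L=1/\tau$ and $g(y)=\langle Ty,y\rangle-h(Ty)$. Then:*

*(i) $T$ is $L$-Lipschitz and sequentially weakly continuous;*

*(ii) $T(\partial Q)=\partial C$, and $L\sigma_Q(y)\le\sigma_C(Ty)\le0$ for $y\in Q$;*

*(iii) $h$ is $R$-Lipschitz, and for all $x,x'\in C$ and $y,y'\in Q$,*

$$h(x')\ge h(x)+\langle\phi(x),x'-x\rangle+\tfrac\tau2\|x'-x\|^2,\tag{2.4}$$

$$0\le g(y')-g(y)-\langle Ty,y'-y\rangle\le L\|y'-y\|^2.\tag{2.5}$$

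*Proof.* (i) By (A2) and (A3), $T$ is well defined and $L$-Lipschitz. Let $y_n\rightharpoonup y$ in $Q$. By (A1), every weak subsequential limit $x$ of the bounded sequence $\{Ty_n\}$ satisfies $\phi(x)=y$. Thus $Ty_n\rightharpoonup Ty$.

(ii) Let $y\in\partial Q$ and let $\xi$ be an outer unit normal to $Q$ at $y$. If $Ty\in\operatorname{int}C$, then $Ty+s\xi=Ty'$ for some $s>0$ and $y'\in Q$. By (A2), $0<\langle s\xi,y'-y\rangle\le0$, a contradiction. The same argument shows that $\phi(\partial C)\subset\partial Q$. By (i), it follows that $\operatorname{dist}(Ty,\partial C)\le L\operatorname{dist}(y,\partial Q)$.

(iii) By (1.2), $h$ is convex and $R$-Lipschitz, and

$$h(x')-h(x)=\int_0^1\langle\phi(x+t(x'-x)),x'-x\rangle\,dt.$$

This and (A2) give (2.4). By (1.2) again, $g(y')=\max_{x\in C}(\langle x,y'\rangle-h(x))$. Choosing $x=Ty$ gives the left inequality in (2.5). Exchanging $y$ and $y'$ in that inequality bounds the middle term of (2.5) by $\langle Ty'-Ty,y'-y\rangle\le L\|y'-y\|^2$. $\square$

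**Lemma 2.2.** *In the setting of Lemma 2.1, let $y,y'\in Q$, $v_n\rightharpoonup0$ and $a>0$. Suppose that $B(y+v_n,a)$ and $B(y'+v_n,a)$ lie in $Q$ for all $n$. Then*

$$e_n:=\big(T(y+v_n)-Ty\big)-\big(T(y'+v_n)-Ty'\big)\to0\quad\text{in norm}.$$

*Proof.* By Lemma 2.1(i), $e_n\rightharpoonup0$. Choose $s\in(0,\tau/2]$ with $s\sup_n\|e_n\|\le a$. If $u_n\rightharpoonup0$ and $y+u_n,\,y'+u_n\in Q$, then (2.5) and dominated convergence give

$$g(y+u_n)-g(y'+u_n)=\int_0^1\langle T(y'+t(y-y')+u_n),y-y'\rangle\,dt\to g(y)-g(y').$$

Apply this to $u_n=v_n+se_n$ and to $u_n=v_n$, and subtract. We obtain

$$A_n:=[g(y+v_n+se_n)-g(y+v_n)]-[g(y'+v_n+se_n)-g(y'+v_n)]\to0.$$

On the other hand, (2.5) yields

$$A_n\ge s\langle T(y+v_n)-T(y'+v_n),e_n\rangle-Ls^2\|e_n\|^2\ge\tfrac s2\|e_n\|^2+s\langle Ty-Ty',e_n\rangle.$$

The last term tends to $0$, so $\|e_n\|\to0$. $\square$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real function of $(n_1,\dots,n_k)$ we write

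$$\operatorname{Lim}=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U},$$

where the limit in $n_k$ is taken first. This is the limit along an ultrafilter on $\mathbb N^k$, and "for almost all indices" refers to that ultrafilter.

For a weakly null sequence $v=\{v_n\}$ put

$$|v|=\lim_{n\to\mathcal U}\|v_n\|,\qquad\Sigma_kv=v_{n_1}+\dots+v_{n_k},\qquad S_K(x,v,k)=\operatorname{Lim}\sigma_K(x+\Sigma_kv),$$

with $\Sigma_0v=0$. Since $\lim_{n\to\mathcal U}\|z+v_n\|^2=\|z\|^2+|v|^2$ for every $z\in H$, we have

$$\operatorname{Lim}\|\Sigma_{k+j}v-\Sigma_kv\|=\sqrt j\,|v|.\tag{2.6}$$

The function $S_K(\cdot,v,k)$ is convex, and

$$|S_K(x,v,k)-S_{K'}(x',v,k)|\le\|x-x'\|+d_H(K,K').\tag{2.7}$$

**Lemma 2.3.** *Let $K\in\mathcal K$, $x,x'\in K$ and $\varepsilon>0$, and let $k,j\ge0$ be integers.*

*(i) $0\le S_K(x,v,k+j)-S_K(x,v,k)\le\sqrt j\,|v|$.*

*(ii) If $S_K(x,v,k)\le0$, $S_K(x',v,k)\le0$ and $\|x-x'\|>\varepsilon$, then $S_K(\frac12(x+x'),v,k)\le-\delta(\varepsilon)$.*

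*(iii) If $S_K(x,v,k+j)\le0$ and $\sqrt j\,|v|>\varepsilon$, then $S_K(x,v,k)\le-\delta(\varepsilon)$.*

*Proof.* Applying weak lower semicontinuity to the last $j$ indices, one after another, gives

$$S_K(x,v,k)\le\operatorname{Lim}\sigma_K\big(x+\Sigma_kv+t(\Sigma_{k+j}v-\Sigma_kv)\big),\quad\forall t\in\mathbb R.\tag{2.8}$$

The case $t=1$ and (2.6) prove (i).

Let $z,z'$ be bounded families with $\operatorname{Lim}\sigma_K(z)\le0$, $\operatorname{Lim}\sigma_K(z')\le0$ and $\operatorname{Lim}\|z-z'\|>\varepsilon$. Projecting them onto $K$ changes them by vectors whose norms have limit $0$. Hence (1.3) gives

$$\operatorname{Lim}\sigma_K\big(\tfrac12(z+z')\big)\le-\delta(\varepsilon).$$

For (ii), take $z=x+\Sigma_kv$ and $z'=x'+\Sigma_kv$. For (iii), take $z=x+\Sigma_kv$ and $z'=x+\Sigma_{k+j}v$, which is allowed by (i) and (2.6), and then use (2.8) with $t=\frac12$. $\square$

## 3. MAIN RESULTS

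We first construct a function that depends only on the body. We then show that admissible maps preserve it, and deduce uniqueness and stability.

**Definition 3.1.** Let $K\in\mathcal K$ and $x\in K$. For a weakly null sequence $v$ with $|v|>0$ put

$$N_K(x,v)=\max\{k\ge0:S_K(x,v,k)\le0\},\qquad M_K(v)=\max_{x'\in K}N_K(x',v).$$

The *relative room* of $K$ at $x$ is

$$\rho_K(x)=\lim_{\eta\downarrow0}\ \inf\Big\{\frac{N_K(x,v)}{M_K(v)}:\ v\text{ weakly null},\ 0<|v|\le\eta\Big\}.$$

**Remark 3.1.** (i) By (2.6), $S_K(x,v,k)\le0$ forces $\sqrt k\,|v|\le2R$. At the center of a ball of radius $r$ in $K$, Lemma 2.3(i) gives $N_K\ge\lfloor r^2/|v|^2\rfloor$. Thus

$$\frac{r^2}{2|v|^2}\le M_K(v)\le\frac{4R^2}{|v|^2}\quad\text{for }0<|v|\le\frac r2.\tag{3.9}$$

Since $\dim H=\infty$, every positive value of $|v|$ occurs. So $\rho_K:K\to[0,1]$ is well defined.

(ii) Write $N=N_K(x,v)$. From $S_K(x,v,N+1)>0$ and Lemma 2.3(i), (iii), we get

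$$S_K(x,v,N)>-|v|,\qquad S_K(x,v,N-1)<0\ \text{ if }N\ge1.\tag{3.10}$$

Lemma 2.3(iii) also shows that

$$S_K(x,v,k)>-\delta(\varepsilon)\ \Longrightarrow\ N_K(x,v)\le k+\varepsilon^2/|v|^2.\tag{3.11}$$

(iii) For $K=B(0,1)$ we have $N_K(x,v)=\lfloor(1-\|x\|^2)/|v|^2\rfloor$, so $\rho_K(x)=1-\|x\|^2$.

We shall twice use an elementary estimate. If $0\le N\le M$ and $M,M'>0$, then

$$|N-N'|\le a,\quad|M-M'|\le a\quad\Longrightarrow\quad\Big|\frac NM-\frac{N'}{M'}\Big|\le\frac{2a}{M'}.\tag{3.12}$$

**Proposition 3.1.** *Let $K,K'\in\mathcal K$ and $\varepsilon>0$, and put $\gamma(\varepsilon)=\delta(\varepsilon)^2/(4R^2)$.*

*(i) The function $\rho_K$ is quasiconcave. If $x,x'\in K$ and $\|x-x'\|>\varepsilon$, then*

$$\rho_K\big(\tfrac12(x+x')\big)\ge\min\{\rho_K(x),\rho_K(x')\}+\gamma(\varepsilon).$$

*(ii) Suppose that $d_H(K,K')\le\zeta$ and $2\zeta<\delta(\varepsilon)$. If $x\in K$, $x'\in K'$ and $\|x-x'\|\le\zeta$, then $|\rho_K(x)-\rho_{K'}(x')|\le4\varepsilon^2/r^2$.*

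*(iii) The function $\rho_K$ attains its maximum at exactly one point, denoted by $o_K$.*

*Proof.* (i) Let $k=\min\{N_K(x,v),N_K(x',v)\}$. By convexity of $S_K(\cdot,v,k)$, we have $N_K(\cdot,v)\ge k$ on $[x,x']$. This proves quasiconcavity. If $\|x-x'\|>\varepsilon$, Lemma 2.3(i), (ii) give

$$N_K\big(\tfrac12(x+x'),v\big)\ge k+\delta(\varepsilon)^2/|v|^2-1.$$

Divide by $M_K(v)$, use (3.9), and pass to the lower limit as $|v|\to0$.

(ii) Let $0<|v|<\min\{r/2,\delta(\varepsilon)-2\zeta\}$ and $k=N_K(x,v)$. By (2.7) and (3.10),

$$S_{K'}(x',v,k)>-|v|-2\zeta>-\delta(\varepsilon).$$

By (3.11) and symmetry, $|N_K(x,v)-N_{K'}(x',v)|\le\varepsilon^2/|v|^2$. Every point of either body is within $\zeta$ of a point of the other, so the same bound holds for $|M_K(v)-M_{K'}(v)|$. Now apply (3.12) and (3.9).

(iii) By (i), every maximizing sequence is Cauchy and there is at most one maximizer. By (ii) with $K'=K$, the function $\rho_K$ is continuous. $\square$

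**Theorem 3.1.** *Let $C,Q$ be uniformly convex bodies in an infinite-dimensional Hilbert space and let $\phi:C\to Q$ be admissible. Then $\rho_Q(\phi(x))=\rho_C(x)$ for all $x\in C$. In particular, $\phi(o_C)=o_Q$.*

*Proof.* Choose a class $\mathcal K$ containing $C$ and $Q$, and use the notation of Lemma 2.1. Fix $y_0\in\operatorname{int}Q$ and put $x_0=Ty_0$. By Lemma 2.1(ii), there is $\beta>0$ with $B(y_0,\beta)\subset Q$ and $B(x_0,\beta)\subset C$.

Call two weakly null sequences $(v,w)$ a *matched pair* if

$$y_0+v_n\in Q\quad\text{and}\quad T(y_0+v_n)=x_0+w_n,\quad\forall n.$$

For such a pair, $|w|\le L|v|$. Changing a sequence on a set of indices that does not belong to $\mathcal U$ affects none of our limits. After such a change, every weakly null $v$ with $|v|<\beta$ is the first member of a matched pair, by Lemma 2.1(i). Likewise, by (A1), every weakly null $w$ with $|w|<\beta$ is a second member.

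**Step 1.** Let $(v,w)$ be matched, $0<|v|<\beta$ and $y\in Q$. We claim that if $k=0$ or $S_Q(y,v,k)<0$, then

$$\operatorname{Lim}\|T(y+\Sigma_kv)-Ty-\Sigma_kw\|=0.\tag{3.13}$$

Here $y+\Sigma_kv\in Q$ for almost all indices, so the limit makes sense.

The case $k=0$ is trivial. Let $k\ge1$ and $S_Q(y,v,k)<0$. By Lemma 2.3(i) and induction, (3.13) holds for $k-1$. For almost all $(n_1,\dots,n_{k-1})$, the point $y'=y+\Sigma_{k-1}v$ satisfies

$$\sigma_Q(y')\le\lim_{n\to\mathcal U}\sigma_Q(y'+v_n)<0.$$

Also $\lim_{n\to\mathcal U}\sigma_Q(y_0+v_n)\le-\beta+|v|<0$. Thus Lemma 2.2 applies to $y'$ and $y_0$ along a set of indices belonging to $\mathcal U$, and it gives

$$\lim_{n\to\mathcal U}\|T(y'+v_n)-Ty'-w_n\|=0.$$

Consequently,

$$\lim_{n_k\to\mathcal U}\|T(y+\Sigma_kv)-Ty-\Sigma_kw\|=\|T(y+\Sigma_{k-1}v)-Ty-\Sigma_{k-1}w\|.$$

Taking the remaining limits proves (3.13).

**Step 2.** With $(v,w)$ and $y$ as in Step 1, put $k=\max\{N_Q(y,v)-1,0\}$. By (3.10), Step 1 applies to this $k$. Hence

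$$S_C(Ty,w,k)=\operatorname{Lim}\sigma_C(T(y+\Sigma_kv)).$$

By (3.10) and Lemma 2.3(i), $S_Q(y,v,k)>-2|v|$. Lemma 2.1(ii) therefore yields

$$-2L|v|\le S_C(Ty,w,k)\le0.\tag{3.14}$$

**Step 3.** We show that one member of a matched pair is small exactly when the other is. Put $\eta_0=\min\{\beta/2,\beta/(4L)\}$ and $c=\beta/(4R)$. Let $0<|v|\le\eta_0$ and take $y=y_0$ in (3.14). Since $\sqrt k\le2R/|v|$, Lemma 2.3(i) gives

$$-\frac\beta2\le S_C(x_0,w,k)\le-\beta+\frac{2R|w|}{|v|}.$$

Thus

$$c|v|\le|w|\le L|v|\quad\text{whenever }0<|v|\le\eta_0.\tag{3.15}$$

Now suppose $|v|>\eta_0$. Put $v'=(\eta_0/|v|)v$. Then $y_0+v'_n\in Q$ by convexity, so $v'$ is matched with some $w'$. The vector $v_n-v'_n$ is a positive multiple of $v'_n$. Hence monotonicity of $T$ and (A2) give

$$\langle w_n,v'_n\rangle\ge\langle w'_n,v'_n\rangle\ge\tau\|w'_n\|^2.$$

Applying (3.15) to $(v',w')$, we get $|w|\ge\tau c^2\eta_0$. It follows that

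$$0<|w|<\tau c^2\eta_0\ \Longrightarrow\ 0<|v|\le|w|/c.\tag{3.16}$$

**Step 4.** Fix $\varepsilon>0$. Let $(v,w)$ be matched, with $|v|>0$ so small that

$$|v|\le\min\{\eta_0,r/2\},\qquad2L|v|<\delta(\varepsilon),\qquad L|v|\le\min\{\varepsilon,r/2\}.$$

Then $0<|w|\le\min\{\varepsilon,r/2\}$. For every $y\in Q$, (3.14) and (3.11) give

$$N_Q(y,v)-1\le N_C(Ty,w)\le N_Q(y,v)+\varepsilon^2/|w|^2.$$

Thus $|N_C(Ty,w)-N_Q(y,v)|\le\varepsilon^2/|w|^2$. Since $T(Q)=C$, the same bound holds for $|M_C(w)-M_Q(v)|$. By (3.12) and (3.9),

$$\Big|\frac{N_Q(y,v)}{M_Q(v)}-\frac{N_C(Ty,w)}{M_C(w)}\Big|\le\frac{4\varepsilon^2}{r^2}.\tag{3.17}$$

Letting $v$ range over all small weakly null sequences, we obtain $\rho_C(Ty)\le\rho_Q(y)+4\varepsilon^2/r^2$ from (3.15) and (3.17). Letting $w$ range over them instead, we obtain $\rho_Q(y)\le\rho_C(Ty)+4\varepsilon^2/r^2$ from (3.16) and (3.17). Since $\varepsilon$ is arbitrary, $\rho_C(Ty)=\rho_Q(y)$. The last assertion follows from Proposition 3.1(iii). $\square$

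**Theorem 3.2.** *Let $\dim H=\infty$. For every $\varepsilon>0$ there is $\zeta=\zeta(\varepsilon,\delta,r,R,\tau)>0$ with the following property. If $C,Q_1,Q_2\in\mathcal K(\delta,r,R)$, the maps $\phi_i:C\to Q_i$ are $\tau$-admissible, and $d_H(Q_1,Q_2)\le\zeta$, then*

$$\|\phi_1^{-1}(y)-\phi_2^{-1}(y)\|\le\varepsilon,\quad\forall y\in Q_1\cap Q_2.\tag{3.18}$$

*In particular, between two uniformly convex bodies of $H$ there is at most one admissible map.*

*Proof.* Put $D=2R/\tau+4R^2$. Choose, in this order, $\theta\in(0,\frac12]$, $\alpha>0$ and $\zeta>0$ such that

$$2D\theta\le\tau\varepsilon^2,\qquad\frac{4\alpha^2}{r^2}\le\frac{\gamma(\theta^2)}2,\qquad\zeta\le\delta(\theta^2),\qquad2\zeta<\delta(\alpha).$$

Let $h_i$ be a potential of $\phi_i$, and put $q=o_{Q_2}=\phi_2(o_C)$. Define

$$F(x)=(1-\theta)h_2(x)+\theta\langle q,x\rangle-h_1(x),\quad x\in C.$$

We claim that for every $x\in C$ with $\|\phi_2(x)-q\|\ge\theta$ there is $x^+\in C$ such that

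$$\rho_C(x^+)\ge\rho_C(x)+\tfrac12\gamma(\theta^2)\quad\text{and}\quad F(x^+)\ge F(x).\tag{3.19}$$

To see this, put

$$a=\phi_2(x),\qquad a'=(1-2\theta)a+2\theta q,\qquad b=\tfrac12(a+a')=(1-\theta)a+\theta q.$$

Then $a,a'\in Q_2$ and $\|a-a'\|\ge2\theta^2>\theta^2$. By (1.3),

$$\sigma_{Q_1}(b)\le\sigma_{Q_2}(b)+\zeta\le-\delta(\theta^2)+\zeta\le0.$$

So $b\in Q_1$, and we may define $x^+=\phi_1^{-1}(b)$.

Since $q$ maximizes the quasiconcave function $\rho_{Q_2}$, we have $\rho_{Q_2}(a')\ge\rho_{Q_2}(a)$. Theorem 3.1 and Proposition 3.1(i), (ii) now give

$$\rho_C(x^+)=\rho_{Q_1}(b)\ge\rho_{Q_2}(b)-\tfrac12\gamma(\theta^2)\ge\rho_{Q_2}(a)+\tfrac12\gamma(\theta^2)=\rho_C(x)+\tfrac12\gamma(\theta^2).$$

Applying (1.2) to $h_2$ at $x$ and to $h_1$ at $x^+$, we get

$$(1-\theta)\big(h_2(x^+)-h_2(x)\big)+\theta\langle q,x^+-x\rangle\ge\langle b,x^+-x\rangle\ge h_1(x^+)-h_1(x).$$

This proves (3.19).

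Start from any $x\in C$ and repeat the step $x\mapsto x^+$ as long as it is defined. Since $0\le\rho_C\le1$, the process stops after finitely many steps. It stops at a point $\bar x$ with $\|\phi_2(\bar x)-q\|<\theta$, so that $\|\bar x-o_C\|\le\theta/\tau$. The function $F$ is $2R$-Lipschitz, and hence

$$F(x)\le F(\bar x)\le F(o_C)+2R\theta/\tau.$$

Let $u=h_2-h_1$. The function $F-u=\theta(\langle q,\cdot\rangle-h_2)$ has oscillation at most $4R^2\theta$ on $C$. Therefore $u(x)-u(o_C)\le D\theta$. The point $o_C$ does not depend on the maps, so we may exchange the indices $1$ and $2$. This gives

$$|u(x)-u(o_C)|\le D\theta,\quad\forall x\in C.\tag{3.20}$$

Finally, let $y\in Q_1\cap Q_2$ and $x_i=\phi_i^{-1}(y)$. By (2.4),

$$h_1(x_2)\ge h_1(x_1)+\langle y,x_2-x_1\rangle+\tfrac\tau2\|x_1-x_2\|^2,$$

$$h_2(x_1)\ge h_2(x_2)+\langle y,x_1-x_2\rangle+\tfrac\tau2\|x_1-x_2\|^2.$$

Adding these inequalities and using (3.20), we obtain

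$$\tau\|x_1-x_2\|^2\le u(x_1)-u(x_2)\le2D\theta\le\tau\varepsilon^2.$$

This is (3.18).

Two admissible maps from $C$ onto the same body $Q$ are both $\tau$-admissible for the smaller of their constants. Then (3.18) holds for every $\varepsilon>0$, so the maps coincide. $\square$

The identity of $C$ is admissible. Taking $Q=C$, we obtain the following consequence for problem (1.1).

**Corollary 3.1.** *Let $C$ be a uniformly convex body in an infinite-dimensional Hilbert space. If $\phi:C\to C$ is a sequentially weakly continuous, strongly monotone gradient map with $\phi(C)=C$, then $\phi$ is the identity. In this case (1.1) asks for a common solution of the variational inequality for $\varphi$ and the dual variational inequality for $\psi$, and Algorithm 3.1 of [19] coincides with Algorithm 3.2 of [19].*

**Corollary 3.2.** *Let $\dim H=\infty$, let $A_1,A_2$ be bounded, positive, invertible self-adjoint operators, and let $E_i=b_i+A_iB(0,1)$ with $b_i\in H$. The only admissible map from $E_1$ onto $E_2$ is*

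$$\phi(x)=b_2+G(x-b_1),\qquad G=A_1^{-1}(A_1A_2^2A_1)^{1/2}A_1^{-1}.$$

*Proof.* The operator $G$ is self-adjoint, positive and invertible, and $(GA_1)(GA_1)^*=A_2^2$. Hence $A_2^{-1}GA_1$ is orthogonal, and $\phi$ is an admissible map from $E_1$ onto $E_2$. Apply Theorem 3.2. $\square$

The next two examples show that the map in Theorem 3.2 need not be affine and need not exist.

**Example 3.2.** In $\ell^2$ let $x_+$ denote the coordinatewise positive part, and put $\phi(x)=x+x_+$. This is a $1$-strongly monotone bijection of $\ell^2$ and the gradient of $\frac12\|x\|^2+\frac12\|x_+\|^2$. It is Lipschitz and acts coordinatewise, so it is sequentially weakly continuous. It maps

$$C=\{x:\|x\|^2+3\|x_+\|^2\le1\}$$

onto $B(0,1)$. The function defining $C$ is strongly convex and Lipschitz on bounded sets, so $C$ is a uniformly convex body. Thus the only admissible map from $C$ onto the unit ball is nonaffine.

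**Example 3.3.** Let $H=\mathbb R\oplus\ell^2\oplus\ell^2$ with points $x=(s,z,z')$. For $0<a\le\frac1{12}$ put

$$f(x)=\|x\|^2+as(\|z\|^2-\|z'\|^2),\qquad Q=\{x\in B(0,2):f(x)\le1\}.$$

We have $D^2f\ge I$ on $B(0,2)$, and $f(x)\ge(1-2a)\|x\|^2$ whenever $|s|\le2$. Hence $Q\subset B(0,\frac32)$ is a smooth uniformly convex body.

Let $x\in Q$ and let $v$ be a weakly null sequence in the second summand. Then

$$\operatorname{Lim}f(x+\Sigma_kv)=f(x)+k(1+as)|v|^2,$$

and $S_Q(x,v,k)\le0$ exactly when this number is at most $1$. Therefore, as $|v|\to0$,

$$\frac{N_Q(x,v)}{M_Q(v)}\to\frac{1-f(x)}{(1+as)\,m},\qquad m=\sup_Q\frac{1-f}{1+as}.$$

The points $(s,0,0)$ with $-a<s<0$ show that $m>1$. By symmetry, sequences in the third summand give the same limit with $1-as$ in place of $1+as$ and the same $m$. One of the numbers $1\pm as$ is at least $1$, so $\rho_Q\le1/m<1$ everywhere.

Since $\rho_{B(0,1)}(0)=1$, Theorem 3.1 shows that there is no admissible map between $B(0,1)$ and $Q$, in either direction, however small $a$ is.

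## 4. CONCLUDING REMARKS

For uniformly convex bodies in infinite dimensions, weak continuity forces the potential of an admissible map to solve the equation $\rho_Q(\nabla h)=\rho_C$. This equation is determined by the two bodies alone, and it fixes the map. Example 1.1 shows that uniqueness fails in finite dimensions, and that it fails in infinite dimensions without weak continuity.

The gradient hypothesis, which [19] does not make, cannot be omitted. Write $H=\mathbb R\oplus H_0$ and consider the classical projective automorphisms of the unit ball,

$$\phi_a(s,z)=\frac{\big(s+a,\ \sqrt{1-a^2}\,z\big)}{1+as},\qquad|a|<1.$$

They satisfy $1-\|\phi_a(x)\|^2=(1-a^2)(1-\|x\|^2)/(1+as)^2$ and $\phi_a^{-1}=\phi_{-a}$, and they are sequentially weakly continuous. Their derivatives tend to $I$ uniformly on the ball as $a\to0$. For small $a\ne0$, the map $\phi_a$ is therefore nonaffine, satisfies (A1)–(A3) and moves the center.

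Uniform convexity cannot be omitted either. On

$$C=\{(s,z)\in\mathbb R\oplus H_0:(|s|-1)_+^2+\|z\|^2\le1\},$$

the map $(s,z)\mapsto(s+\frac14(1-s^2)_+,\,z)$ is a $\frac12$-admissible self-map other than the identity. It moves boundary points along segments contained in $\partial C$.

This leaves a question that we have not settled: does uniqueness persist for strictly convex bodies that are not uniformly convex?
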